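\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LO}{\mathrm{LO}}

\title{\bf The Price of Saving Communication in\\ Projection-Free Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank--Wolfe algorithm reaches accuracy $\eps$ with $O(C/\eps)$ exchanges over a network and $O(C/\eps)$ calls to a linear oracle, where $C$ is the curvature constant. Sliding methods communicate less and call the oracle more. We prove that this trade-off is unavoidable and has no middle ground. On every network, in high dimension, a randomized algorithm that uses less than a fixed fraction of the rounds of Frank--Wolfe needs $\Omega(\min\{LD^2/\eps,\,G^2D^2/\eps^2\})$ oracle calls, which is the full cost of sliding. Here $L$, $G$ and $D$ are the smoothness constant, the Lipschitz constant and the diameter. We determine all achievable pairs of rounds and oracle calls up to constant factors, and up to a logarithm in the rounds for strongly convex objectives. In particular, for guarantees that are uniform in $L$, reducing communication from order $1/\eps$ to $o(1/\eps)$ raises the number of oracle calls from order $1/\eps$ to order $1/\eps^2$. Deterministic algorithms pay this price even on a simplex. Randomization avoids it on polytopes with few vertices.
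\end{abstract}

\section{Introduction}

In decentralized optimization, agents on a network minimize the sum of their objectives while talking only to their neighbors. When projections are expensive, it is natural to access the feasible set through a linear oracle (LO), as the Frank--Wolfe (FW) algorithm does \cite{jaggi}. Such a method spends two resources, communication rounds and LO calls, whose unit costs can be very different.

Li, Qu and Xu \cite{lqx} asked whether one resource can be exchanged for the other. Distributed FW \cite{wai} spends $O(1/\eps)$ of each. The algorithm DCGS of \cite{lqx} makes the number of rounds independent of the smoothness constant, and lowers it to $O(1/\sqrt\eps)$ for strongly convex objectives, but it makes $O(1/\eps^2)$ LO calls. Are the extra calls a real price for the saved communication? Is there anything between the two methods? We show that the price is real and that nothing lies between.

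\textbf{Related Work.}
Existing optimality results suggest that there is nothing to trade. Conditional gradient sliding (CGS) \cite{cgs} attains at once the optimal $O(\sqrt{LD^2/\eps})$ gradient calls and the optimal $O(LD^2/\eps)$ LO calls. Similar simultaneous optimality holds for subgradient and LO calls \cite{moles}, and for rounds and subgradient calls \cite{llz,scaman18}. These results use Euclidean parameters only. The guarantee of FW is in terms of the affine-invariant curvature $C$, which can be far smaller than $LD^2$. Affine-invariant acceleration is known when a suitable prox function for the set is available \cite{dgj}, and it is impossible on some sets \cite{gn}. Sliding needs fewer LO calls under complementarity conditions \cite{garber}, and in fixed dimension $O(\log(1/\eps))$ calls suffice \cite{hwp}.

Lower bounds are known for LO calls \cite{jaggi,lan,gl} and, separately, for rounds \cite{as,scaman17,scaman18}. We know of no earlier lower bound that couples the two. The closest in form is the dichotomy between minibatch and single-machine methods in stochastic optimization \cite{wbss}, where the obstacle is gradient noise. All our oracles are exact. The recent trade-offs between regret and LO calls \cite{aggarwal,weibel} concern losses that change over time.

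\textbf{Contributions.}
\begin{itemize}
\item We prove that every algorithm spends, up to a constant factor, at least as much of \emph{both} resources as FW, or at least as much of \emph{both} as sliding (Theorem~\ref{thm:main}). The bound allows randomization, messages of any size and parallel LO calls, and it makes no span assumption. Known methods match it (Theorem~\ref{thm:upper}).
\item We deduce that the exponent $1/\eps^2$ of DCGS is necessary for guarantees that are uniform in the smoothness constant. We also deduce that no centralized method combines the gradient count of CGS with the LO count of FW (Corollaries~\ref{cor:lip} and \ref{cor:central}).
\item We show that on polytopes the answer depends on randomization. Deterministic algorithms face the full trade-off on simplices (Theorem~\ref{thm:det}). A perturbed FW method saves rounds while keeping the LO count of FW (Theorem~\ref{thm:pert}).
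\end{itemize}

\section{Problem formulation}

There are $m\ge2$ agents on a connected graph of diameter $\Delta$. Agent $i$ holds a convex differentiable function $f_i:\RR^d\to\RR$. For a known $u\ge0$, the problem is
\begin{equation}\label{problem}
\min_{x\in X}\ F(x)=f(x)+\frac u2\norm{x}^2,\qquad f=\sum_{i=1}^m f_i .
\end{equation}
Write $V(x',x)=f(x')-f(x)-\inner{\nabla f(x)}{x'-x}$. We make the following assumptions, with known parameters.
\begin{itemize}
\item[(A1)] $X$ is compact and convex, and lies in the ball of radius $D/2$ about the origin.
\item[(A2)] Each $f_i$ is $G_i$-Lipschitz, and $\sum_iG_i\le G$.
\item[(A3)] $V(x+h,x)\le L\norm h^2/2$ for all $x,h\in\RR^d$.
\item[(A4)] $V(x+\gamma(v-v'),x)\le C\gamma^2/2$ for all $x\in\RR^d$, $v,v'\in X$ and $\gamma\ge0$.
\end{itemize}
One of $L$ and $G$ may be infinite.

The usual curvature constant \cite{jaggi} requires (A4) only for $v'=x\in X$ and $\gamma\le1$. The two definitions agree for quadratics, and Theorems~\ref{thm:main} and \ref{thm:upper} hold with either. For the Lasso objective $\norm{Ax-b}^2$ on an $\ell_1$ ball, $LD^2/C$ equals $\norm A^2$ divided by the largest squared column norm of $A$. This ratio can be as large as $d$.

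\textbf{Algorithms and their costs.}
An algorithm runs for $R$ rounds. In each round, every agent sends arbitrary messages to its neighbors. Before, between and after the rounds, agent $i$ may call two oracles adaptively.
\begin{itemize}
\item The first-order oracle returns $f_i(x)$ and $\nabla f_i(x)$ at any point with $\norm x\le PD$.
\item The linear oracle returns $\LO(y)\in\arg\max_{x\in X}\inner yx$. Its tie-breaking rule is part of the instance. It is the only access to $X$.
\end{itemize}
Each agent makes at most $Q$ oracle calls. The numbers $P,Q\ge1$ are arbitrary and affect only the dimension in which the lower bounds apply. Other computation and shared randomness are free.

LO calls may be issued in parallel batches. A \emph{causal chain} follows one agent forward in time and may move to a neighbor at each round. The \emph{LO cost} $T\ge1$ is an upper bound on the number of batches along any causal chain. A lower bound on $T$ therefore applies both to the parallel LO time and to the total number of LO calls. The budgets $R,T,Q$ are enforced on every run.

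At the end one agent outputs $\hat x$. The algorithm \emph{solves the class} if, on every instance, with probability at least $1/2$ we have $\hat x\in X$ and $F(\hat x)-\min_XF\le\eps$. We measure communication by $r=1+R/\Delta$, and define
\begin{equation}\label{params}
L_\eps=\min\Big\{L,\frac{G^2}{\eps}\Big\},\qquad
K=\frac C\eps,\qquad
S=\frac{L_\eps D^2}{\eps},\qquad
N=\sqrt{\frac{L_\eps D^2}{\eps+uD^2}} .
\end{equation}
Throughout we assume $\eps+uD^2\le\min\{C,L_\eps D^2\}$. This says that the accuracy is nontrivial and that the regularizer does not dominate $f$. It gives $K\ge1$ and $S\ge N^2\ge1$.

\section{Algorithms}

We use three algorithms. The first is FW applied to $F$, which makes one LO call per gradient. The second is CGS \cite{cgs}, of which Algorithm~\ref{alg:slide} is one stage. Recall that the Wolfe gap of a function $\psi$ at $z$ is $\max_{v\in X}\inner{\nabla\psi(z)}{z-v}$. The third, Algorithm~\ref{alg:pert}, is a variant of the smoothed parallel FW method of Dubois-Taine, Bach, Berthet and Taylor \cite{dbbt}. In both listings $A_t=a_1+\dots+a_t$ and $A_0=0$.

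\begin{algorithm}[h]
\caption{One stage of sliding for an $\tilde L$-smooth convex function $\tilde F$}\label{alg:slide}
\begin{algorithmic}[1]
\STATE Input: $x_0=z_0\in X$, a radius $\varrho\le D$ and a length $n$. Set $a_t=t/(2\tilde L)$.
\FOR{$t=1,\dots,n$}
\STATE $p_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$
\STATE Obtain $g_t$ with $\norm{g_t-\nabla\tilde F(p_t)}\le\tilde L\varrho^2/(n^2D)$.
\STATE Run FW on $a_t\inner{g_t}{z}+\frac12\norm{z-z_{t-1}}^2$ to find $z_t\in X$ with Wolfe gap at most $\varrho^2/n$.
\STATE $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$
\ENDFOR
\RETURN $x_n$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Perturbed Frank--Wolfe}\label{alg:pert}
\begin{algorithmic}[1]
\STATE Input: a length $n$ and a batch size $B$. Set $a_t=t/(2\sqrt{LC})$.
\STATE $x_0=\LO(0)$, \ $g_0=\nabla f(x_0)$, \ $y_0=0$
\FOR{$t=1,\dots,n$}
\STATE $q_t=y_{t-1}-a_tg_{t-1}$
\STATE $s_t=\frac1B\sum_{j=1}^B\LO(q_t+\xi_{t,j})$, with independent $\xi_{t,j}\sim\mathcal N(0,I_d)$
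\STATE $x_t=(A_{t-1}x_{t-1}+a_ts_t)/A_t$, \ $g_t=\nabla f(x_t)$, \ $y_t=y_{t-1}-a_tg_t$
\ENDFOR
\RETURN $x_n$
\end{algorithmic}
\end{algorithm}

\textbf{Communication Mechanism.}
The root of a breadth-first spanning tree runs the algorithm and makes the LO calls. To obtain a gradient, it sends the query point down the tree, and the local gradients are summed on the way back. This takes at most $2\Delta$ rounds, with one vector per message.

\textbf{Trade-off between Communication and LO.}
The following picture guides the lower bound. Let $X$ be a simplex whose $kb$ unknown orthonormal vertices form $k$ clusters of size $b$. Let $f$ penalize the total weight on each cluster, so that a good solution must use most of the clusters. Vertices in one cluster behave like duplicated features, and the curvature is smaller than $LD^2$ by a factor of order $b$.

The LO reveals the vertices in order. To get past a cluster, an algorithm needs a direction that disfavors all its vertices. It can collect these vertices with $b$ LO calls, or it can get such a direction from one gradient. But consecutive clusters belong to two distant agents. Every pair of clusters therefore costs either $b$ LO calls or a trip across the network. An algorithm that cannot afford most of the trips has to make a constant fraction of all $kb$ calls.

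\section{Theoretical Results}

\subsection{General Feasible Set}

\begin{theorem}[The trade-off is unavoidable]\label{thm:main}
Let $c=2^{-20}$ and $d\ge c^{-1}S^6P^2\ln(mQS)$. On every connected network, every randomized algorithm that solves the class satisfies at least one of
\[
\textup{(I)}\quad r\ge cK\ \text{ and }\ T\ge cK,
\qquad\qquad
\textup{(II)}\quad r\ge cN\ \text{ and }\ T\ge cS .
\]
\end{theorem}

The next theorem assembles known methods \cite{jaggi,cgs,moles} to show that both alternatives are attained.

\begin{theorem}[Matching upper bounds]\label{thm:upper}
In every dimension, FW solves the class with $r=O(K)$ and $O(K)$ LO calls in total. Sliding solves it with $r=O(N\log(2+uD^2/\eps))$ and $O(S)$ LO calls in total. Both are deterministic, have $P=1$, and have $Q$ polynomial in $K$ and $S$.
\end{theorem}

For $u=0$, conditions (I) and (II) thus describe the achievable pairs $(r,T)$ up to absolute constants. For $u>0$, one logarithm in the rounds remains. Table~\ref{tab} lists the main cases.

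\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Method & Regime & Communication $r$ & LO calls $T$\\
\midrule
FW & all & $C/\eps$ & $C/\eps$\\
Sliding & $G=\infty$, $u=0$ & $D\sqrt{L/\eps}$ & $LD^2/\eps$\\
Sliding & $G=\infty$, $uD^2\ge\eps$ & $\sqrt{L/u}$ & $LD^2/\eps$\\
Sliding & $L=\infty$, $u=0$ & $GD/\eps$ & $G^2D^2/\eps^2$\\
Sliding & $L=\infty$, $uD^2\ge\eps$ & $G/\sqrt{u\eps}$ & $G^2D^2/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Corners of the achievable region, without constants and without the logarithm for $u>0$.}\label{tab}
\end{table}

\begin{corollary}[Guarantees uniform in the smoothness constant]\label{cor:lip}
Let $L=\infty$, fix $C,G,D$ and $u<C/D^2$, and let $\eps\to0$, with $d$ as in Theorem~\ref{thm:main}. With $r=O(C/\eps)$, it suffices to make $O(C/\eps)$ LO calls. Every algorithm with $r<cC/\eps$ needs at least $cG^2D^2/\eps^2$ LO calls.
\end{corollary}

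\begin{corollary}[Centralized methods]\label{cor:central}
Let $G=\infty$, and let $d$ be as in Theorem~\ref{thm:main} with $m=2$. A centralized algorithm that solves the class with fewer than $(cC/\eps-1)/2$ first-order calls to $f$ needs at least $cLD^2/\eps$ LO calls.
\end{corollary}

\textbf{Detailed Comparison.}
If $K\le N$, FW is optimal in both resources. If $K\ge S$, sliding is. The second case includes the classical setting $C=LD^2$, which explains why earlier analyses found no conflict. For $N\ll K\ll S$, the least communication is about $N$ and the least LO cost is about $K$, and no algorithm attains both. Saving a large constant factor of the rounds of FW already costs as many LO calls as saving all the rounds that can be saved.

The last two rows of Table~\ref{tab} have the exponents of DCGS. (The constant $G$ does not appear in \cite{lqx}, where the objective is evaluated at the agents' separate copies.) By Corollary~\ref{cor:lip}, the passage from $(1/\eps,1/\eps)$ to $(1/\sqrt\eps,1/\eps^2)$ for strongly convex problems cannot be made cheaper uniformly in $L$. Even $\eps^{-0.99}$ rounds require order $1/\eps^2$ LO calls. If instead $L$ is fixed as $\eps\to0$, the price is the factor $LD^2/C$.

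\subsection{Polyhedral Feasible Sets}

Li, Qu and Xu observed that the trade-off nearly disappears on polytopes, with bounds that depend on the pyramidal width. Without such a parameter this fails for deterministic algorithms.

\begin{theorem}[Deterministic algorithms]\label{thm:det}
For deterministic algorithms, the conclusion of Theorem~\ref{thm:main} holds even if $X$ is promised to be a simplex with at most $S$ vertices. It holds for every $d\ge S+m(Q+1)$, with no restriction on $P$.
\end{theorem}

Randomized algorithms do better. For the rest of this section let $u=0$ and $G=\infty$, so that $S=N^2=LD^2/\eps$. Let $w=\EE\max_{x\in X}\inner\xi x$, with $\xi\sim\mathcal N(0,I_d)$, be the Gaussian width of $X$.

\begin{theorem}[Perturbed Frank--Wolfe]\label{thm:pert}
For every $X$, Algorithm~\ref{alg:pert} returns $x_n\in X$ with
\[
\EE f(x_n)-\min_Xf\ \le\ \frac{4w\sqrt{LC}+C/5}{n^2}+\frac{4C}{nB}.
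\]
\end{theorem}

\begin{corollary}[Polytopes]\label{cor:poly}
Suppose $X$ is a polytope with at most $\nu$ vertices, where $\nu\ge3$, and $(S\ln\nu)^{1/3}\le K\le S$. Then Algorithm~\ref{alg:pert} solves the problem with $r=O((KS\ln\nu)^{1/4})$ and $O(K)$ LO calls in total.
\end{corollary}

Up to logarithms, this improves on FW whenever any algorithm can save rounds on polytopes.

\begin{prop}\label{prop:poly}
There is an absolute constant $c'>0$ such that every randomized algorithm, whatever its LO cost, needs $r\ge c'\min\{K,(S/\ln(mQS))^{1/3}\}$ on polytopes whose dimension and number of vertices are polynomial in $S$, $P$ and $\ln(mQ)$.
\end{prop}

\textbf{Improvements.}
The bounds of \cite{dbbt} are stated in terms of smoothness in a fixed norm. In Theorem~\ref{thm:pert} the sampling error depends only on $C$, and the accelerated term depends on $\sqrt{LC}$. When $K\ln\nu\le S$, Corollary~\ref{cor:poly} is therefore at least as good as both corners of Table~\ref{tab}.

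For example, take $K=N^{1+\delta}$ with $0<\delta<1$, on simplices with at most $N^2$ vertices. With $r=O(N)$, deterministic algorithms need $\Omega(N^2)$ LO calls, while Algorithm~\ref{alg:pert} needs $O(N^{1+\delta})$. Randomization gives an almost quadratic saving.

\section{Conclusions}

On general feasible sets in high dimension, FW and sliding are the only two efficient ways to divide the work between communication and linear optimization. On polytopes with few vertices, a random perturbation improves on both. We have not determined the exact achievable region for randomized algorithms on polytopes, or for sets of intermediate Gaussian width such as the trace norm ball. The dimension required in Theorem~\ref{thm:main} has not been optimized.

\newpage
\appendix
\begin{center}\textbf{\Large Supplemental Material}\end{center}

\textbf{Outline.} Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:general} proves Theorem~\ref{thm:upper} and the two corollaries for general sets. Appendix~\ref{app:poly} proves the results for polytopes.

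\section{Proof of Main Theorem}\label{app:main}

We borrow four devices: the sparsity argument on the simplex \cite{jaggi,lan}, offsets that order hidden random vectors \cite{nem}, flat regions that make a chain robust to random queries \cite{ws}, and the division of a chain between two distant agents \cite{as,scaman17}. The coupling of the two resources comes from the clusters.

\subsection{Two families of instances}

Let $e_1,\dots,e_n\in\RR^d$ be orthonormal vectors, to be chosen later, and let $k$ be even. Each instance is built from points $v_1,\dots,v_n$ of norm at most $1$, affine functions $\ell_1,\dots,\ell_k$, and numbers $\beta,\theta\le1$.

\emph{Cluster instance.} Take $n=kb$, $\beta=b^{-1/2}$, $\theta=1$, and
\[
v_i=e_i,\qquad \ell_j(x)=\beta\sum_{i=(j-1)b+1}^{jb}\inner{e_i}{x}.
\]

\emph{Path instance.} Take $n=k$, $\beta=\theta=k^{-1/2}$, and
\[
v_i=\beta(e_1+\dots+e_{i-1}),\qquad \ell_1(x)=\beta-\inner{e_1}x,\qquad
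\ell_j(x)=\inner{e_{j-1}-e_j}{x}\quad(j\ge2).
\]

In both cases $\ell=(\ell_1,\dots,\ell_k)$ maps each $v_i$ to $\beta$ times a coordinate vector of $\RR^k$, and every coordinate vector occurs equally often. Moreover,
\begin{equation}\label{ellnorm}
\norm{\ell(x+h)-\ell(x)}^2\le4\sum_{i}\inner{e_i}{h}^2\le4\norm h^2 .
\end{equation}

Put $\tau=\beta/k$. Choose a scale $0<\zeta\le D/4$ and a number $\eta$ with
\begin{equation}\label{eta}
0\le\eta\le\frac{\tau\zeta}{96\,nPD}.
\end{equation}
Let $Z$ be the Euclidean unit ball. Let $\sigma(y)=\max_{z\in Z}\inner yz$, and fix a maximizer $z(y)$. The feasible set is
\[
X=\zeta\cdot\operatorname{conv}\bigcup_{i=1}^n(v_i+\rho_iZ),\qquad
\rho_i=3\theta\eta(n-i)\le\frac\tau{32}.
\]
It satisfies (A1). On input $y$, the LO picks the least $i$ that maximizes $\inner y{v_i}+\rho_i\sigma(y)$ and returns $\zeta(v_i+\rho_iz(y))$. The decreasing radii will hide later points behind earlier ones.

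Let $\phi(t)=\int_0^t\min\{\tau,(s-\tau)_+\}\,ds$. This function is convex and nondecreasing, and it vanishes for $t\le\tau$. Its derivative is $1$-Lipschitz and at most $\tau$. Set
\[
f(x)=\Lambda\sum_{j=1}^k\phi\big(\ell_j(x/\zeta)\big),\qquad
\Lambda=\frac{16\eps}{k\tau^2}=\frac{16\eps k}{\beta^2}.
\]
Fix two agents at distance $\Delta$. One of them \emph{owns} the terms with odd $j$, and the other owns the terms with even $j$. All remaining agents have $f_i=0$.

Since $\sum_i\inner{e_i}z^2\le1$ for $z\in Z$, inequality \eqref{ellnorm} gives, for every $x\in X$,
\begin{equation}\label{image}
\ell(x/\zeta)=\beta\mu+\omega\quad\text{with $\mu$ a probability vector and }\norm\omega\le\tau/16 .
\end{equation}

\begin{lemma}\label{lem:class}
Assumptions \textup{(A2)--(A4)} hold if
\begin{equation}\label{admissible}
64k\le K\qquad\text{and}\qquad 2^{12}\eps k\le\beta^2\zeta^2L_\eps .
\end{equation}
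\end{lemma}

\begin{proof}
We have $V(x+h,x)\le\frac\Lambda2\norm{\ell((x+h)/\zeta)-\ell(x/\zeta)}^2$. By \eqref{ellnorm}, $f$ is smooth with constant $4\Lambda/\zeta^2=64\eps k/(\beta\zeta)^2\le L$.

By \eqref{image}, $\norm{\ell(v/\zeta)-\ell(v'/\zeta)}\le\sqrt2\beta+\tau/8\le2\beta$ for $v,v'\in X$. So (A4) holds with constant $4\Lambda\beta^2=64\eps k\le C$.

By \eqref{ellnorm} and $0\le\phi'\le\tau$, each of the two nonzero local functions has gradient norm at most $2\Lambda\tau\sqrt k/\zeta$. The two bounds sum to $64\eps\sqrt k/(\beta\zeta)\le\sqrt{\eps L_\eps}\le G$.
\end{proof}

\begin{lemma}\label{lem:gap}
The point $\bar x=\frac\zeta n\sum_iv_i\in X$ has $f(\bar x)=0$. If $x\in X$ satisfies $\ell_j(x/\zeta)\le\tau/8$ for all $j>k/2$, then $f(x)>2\eps$. In the cluster instance such an $x$ also satisfies $\norm x\ge\norm{\bar x}$.
\end{lemma}

\begin{proof}
Every $\ell_j(\bar x/\zeta)$ equals $\tau$, so $f(\bar x)=0$.

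By \eqref{image}, $\sum_j\ell_j(x/\zeta)\ge\beta-\sqrt k\,\tau/16\ge15\beta/16$. The indices $j>k/2$ contribute at most $\beta/16$. The first $k/2$ values therefore have average at least $7\tau/4$. By Jensen's inequality,
\[
f(x)\ge\Lambda\cdot\frac k2\,\phi(7\tau/4)=\Lambda\cdot\frac k2\cdot\frac{9\tau^2}{32}=\frac{9\eps}4 .
\]
In the cluster instance the $\ell_j$ are orthonormal linear forms. Hence
$\norm{x/\zeta}^2\ge\frac k2(7\tau/4)^2\ge k\tau^2=1/n=\norm{\bar x/\zeta}^2$.
\end{proof}

\subsection{What the agents can learn}

We compare the real run of the algorithm with a \emph{truncated run} that uses the same random seed. In the truncated run each agent has a \emph{level} $p$, initially $0$, which records that it may know $e_1,\dots,e_p$. Put
\[
J(p)=\lceil p/b\rceil\ \text{ in the cluster instance},\qquad
J(p)=p+1\ \text{ in the path instance}.
\]
Levels and oracle answers follow three rules.
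\begin{enumerate}
\item In a round, each agent's level becomes the maximum of its own level and those of its neighbors.
\item An LO batch issued at level $p$ is answered using only the indices $i\le p+1$. The level becomes $p+1$ in the cluster instance, and stays $p$ in the path instance.
\item A first-order call at level $p$ is answered using only the caller's terms with $j\le J(p)$. If the caller owns term $J(p)$, its level becomes $bJ(p)$ in the cluster instance and $p+1$ in the path instance. Otherwise it stays $p$.
\end{enumerate}
Levels never decrease along a causal chain. Each answer is computed from the query and from $e_1,\dots,e_{p'}$, where $p'$ is the caller's level after the call.

\begin{lemma}\label{lem:levels}
Every level $p$ in a truncated run satisfies $J(p)\le\min\{T,\ 2T/b+2r\}$ in the cluster instance, and $J(p)\le\lfloor r\rfloor+1$ in the path instance.
\end{lemma}

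\begin{proof}
Trace the level backward in time, moving at each round to an agent that attains the maximum in rule 1. This gives a causal chain along which the level rises from $0$ to $p$ through oracle calls only.

Consider the cluster instance. Only an LO batch can increase $J$, and by at most one. So $J(p)\le T$.

The level never skips a multiple of $b$. Its passage from $(j-1)b$ to $jb$ either consists of $b$ LO batches or ends with a first-order call by the owner of term $j$. Now consider the passage from $(2h-2)b$ to $2hb$. Either it contains at least $b$ batches, or the chain visits the owner of term $2h-1$ and then the owner of term $2h$, which takes at least $\Delta$ rounds. These stretches of the chain are disjoint for different $h$. Thus $\lfloor p/(2b)\rfloor\le T/b+R/\Delta$, and
\[
J(p)\le2\lfloor p/(2b)\rfloor+2\le2T/b+2r .
\]

In the path instance the level rises by one at a time, and consecutive rises take place at the two owners alternately. Hence $p\le1+R/\Delta=r$.
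\end{proof}

We will always choose $k$ so that these bounds give $J(p)\le k/2$. In particular, the indices in rules 2 and 3 stay in range.

An \emph{argument} is an LO direction, a first-order query point, or the output. There are at most $m(Q+1)$ arguments. We index them by the agent and by the order in which that agent issues them. A truncated run is \emph{blind} if every argument $y$ issued at level $p$ satisfies
\begin{equation}\label{blind}
|\inner y{e_i}|\le\eta\min\{\norm y,\sigma(y)\}\qquad\text{for all }i>p .
\end{equation}
Here $\sigma(y)=\norm y$. The minimum matters only in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:fail}
Suppose the truncated run is blind and all its levels satisfy $J(p)\le k/2$. In the path instance suppose also that $u\zeta^2\le\eps$. Then the real run equals the truncated run, and its output is infeasible or has error greater than $\eps$.
\end{lemma}

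\begin{proof}
By induction over time, it suffices to check that every truncated answer equals the real answer.

Let $y$ be an LO direction at level $p$, and let $i>p+1$. By \eqref{blind}, $\inner y{v_i-v_{p+1}}$ is at most $2\eta\sigma(y)$ in the cluster instance, and at most $\beta\eta(i-p-1)\sigma(y)$ in the path instance. In both cases it is at most $(\rho_{p+1}-\rho_i)\sigma(y)$. So the least maximizing index is at most $p+1$.

Let $x$ be an argument at level $p$ with $\norm x\le PD$, and let $j>J(p)$. Then $\ell_j$ is linear and involves only vectors $e_i$ with $i>p$. By \eqref{blind} and \eqref{eta},
\[
|\ell_j(x/\zeta)|\le2n\eta PD/\zeta\le\tau/8 .
\]
So term $j$ contributes neither to the value nor to the gradient. The two runs therefore coincide.

If the output $\hat x$ lies in $X$, the last display applies to it for all $j>k/2$. Lemma~\ref{lem:gap} gives $f(\hat x)>2\eps$. In the cluster instance $\norm{\hat x}\ge\norm{\bar x}$, so $F(\hat x)-F(\bar x)>2\eps$. In the path instance $F(\bar x)\le u\zeta^2/2\le\eps/2$, so $F(\hat x)-F(\bar x)>\eps$.
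\end{proof}

\begin{lemma}\label{lem:causal}
Fix an index $i$ and the index of an argument. The event that this argument is issued at a level below $i$ in the truncated run is determined by the seed and $e_1,\dots,e_{i-1}$. On this event, so is the value of the argument.
\end{lemma}

\begin{proof}
On this event all levels in the causal past of the argument are below $i$. All answers in that past are therefore computed from $e_1,\dots,e_{i-1}$. By induction over time, changing $e_i,\dots,e_n$ changes nothing in that past, including the levels.
\end{proof}

We now choose the vectors. Take $n$ disjoint blocks of $M=\lfloor d/n\rfloor$ coordinates. Let $e_i$ have independent uniform entries $\pm M^{-1/2}$ on block $i$ and zeros elsewhere, independently for different $i$. Set
\begin{equation}\label{lambda}
\lambda=\ln\big(8mn(Q+1)\big),\qquad \eta=\sqrt{2\lambda/M}.
\end{equation}

\begin{lemma}\label{lem:blind}
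With probability at least $3/4$, every argument $y$ issued at level $p$ in the truncated run satisfies $|\inner y{e_i}|\le\eta\norm{y^{(i)}}$ for all $i>p$, where $y^{(i)}$ is the part of $y$ on block $i$. In particular, the run is blind.
\end{lemma}

\begin{proof}
Fix $i$ and an argument, and condition on the seed and on $e_1,\dots,e_{i-1}$. By Lemma~\ref{lem:causal} and Hoeffding's inequality, a violation has probability at most $2e^{-\eta^2M/2}=2e^{-\lambda}$. There are at most $nm(Q+1)$ such pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an algorithm that solves the class. Suppose that the parameters of an instance satisfy \eqref{eta} and \eqref{admissible}, that all levels have $J(p)\le k/2$, and, for the path instance, that $u\zeta^2\le\eps$. By Lemmas~\ref{lem:fail} and \ref{lem:blind}, the algorithm succeeds with probability at most $1/4$ over the seed and the vectors. It then does so for some fixed choice of the vectors, which is a contradiction. We use this argument twice, and check \eqref{eta} afterwards.

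\emph{Step 1: $\min\{r,T\}\ge cK$ or $T\ge cS$.}
Suppose both fail. Put $s=\min\{r,T\}$, and take the cluster instance with
\[
k=2\lfloor4s\rfloor,\qquad b=\lceil T/s\rceil,\qquad\zeta=D/4 .
\]
If $s=T$, Lemma~\ref{lem:levels} gives $J(p)\le s$. If $s=r$, it gives $J(p)\le2T/b+2r\le4s$. In both cases $J(p)\le k/2$. Next, $64k\le512s\le K$. The second condition in \eqref{admissible} reads $2^{16}kb\le S$, and it holds because $kb\le8s\cdot2T/s=16T$.

\emph{Step 2: $r\ge c\min\{K,N\}$.}
Suppose not. Take the path instance with
\[
k=2\lfloor r\rfloor+2\le4r,\qquad\zeta^2=\frac{\eps D^2}{16(\eps+uD^2)} .
\]
Lemma~\ref{lem:levels} gives $J(p)\le k/2$. Also $\zeta\le D/4$, $u\zeta^2\le\eps$ and $64k\le256r\le K$. The second condition in \eqref{admissible} reads $2^{16}k^2\le N^2$, and it holds because $k\le4cN$.

\emph{The dimension.}
In both steps $n\le S/256$, $1/\tau\le S$ and $D/\zeta\le4\sqrt S$. Hence $\lambda\le\ln(mQS)$. Condition \eqref{eta} holds as soon as $M\ge2\lambda(384\,nS^{3/2}P)^2$, and this follows from the assumed bound on $d$.

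\emph{Conclusion.}
Suppose (I) fails. Step 1 gives $T\ge cS$. If $r<cN$, then Step 2 gives $r\ge cK$, so $K<N\le S$ and $T\ge cK$. This is (I), a contradiction. Hence $r\ge cN$, and (II) holds. \qed

\section{Complexity: General Constraints}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two standard facts about FW on a convex function with curvature constant $C_0$ \cite[Theorems 1 and 2]{jaggi}. After $t\ge1$ steps the error is at most $2C_0/(t+2)$. Among the first $t\ge2$ iterates, one has Wolfe gap at most $27C_0/(4(t+2))$. A starting point costs one LO call.

The curvature of $F$ is at most $C+uD^2\le2C$, which proves the claim for FW.

\emph{Smoothing.} If $L\le G^2/\eps$, let $\tilde F=F$. Otherwise let $\delta=\eps/(2G)$, which is at most $D/2$. Replace each $f_i$ that has $G_i>0$ by its Moreau envelope
\[
\tilde f_i(x)=\min_z\Big\{f_i(z)+\frac{G_i}{2\delta}\norm{z-x}^2\Big\},
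\]
and let $\tilde F$ be the resulting objective. The envelope is convex and $(G_i/\delta)$-smooth, and $f_i-G_i\delta/2\le\tilde f_i\le f_i$. Since $u\le L_\eps$, in both cases $\tilde F$ is $u$-strongly convex and $\tilde L$-smooth with $\tilde L=3L_\eps$, and $F-\eps/4\le\tilde F\le F$.

The minimizer in the envelope is within $\delta$ of $x$. Running the subgradient method on this strongly convex problem over that ball, agent $i$ computes $\nabla\tilde f_i(x)$ to within $\chi G_i$ using $O(1/\chi^2)$ first-order calls and no communication. The stages below need only $\chi=\Omega(\eps/(GD))$. This gives the claims about $P$ and $Q$.

\emph{One stage.} Let $\tilde x$ minimize $\tilde F$ over $X$, and suppose $\norm{x_0-\tilde x}\le\varrho$. Put $E_t=\tilde F(x_t)-\tilde F(\tilde x)$. We have $x_t-p_t=(a_t/A_t)(z_t-z_{t-1})$ and $\tilde La_t^2\le A_t$. Smoothness and convexity, followed by the two tolerances in Algorithm~\ref{alg:slide}, give
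\begin{align*}
A_tE_t-A_{t-1}E_{t-1}
&\le a_t\inner{\nabla\tilde F(p_t)}{z_t-\tilde x}+\tfrac12\norm{z_t-z_{t-1}}^2\\
&\le\tfrac12\norm{z_{t-1}-\tilde x}^2-\tfrac12\norm{z_t-\tilde x}^2+\frac{\varrho^2}n+\frac{a_t\tilde L\varrho^2}{n^2}.
\end{align*}
Summing and using $A_n\ge n^2/(4\tilde L)$ yields $E_n\le7\tilde L\varrho^2/n^2$. Each inner problem has curvature at most $D^2$, so the stage makes $O(n^2D^2/\varrho^2)$ LO calls.

\emph{Choice of stages.} If $uD^2\le\eps$, run one stage with $\varrho=D$ and $n=\lceil(14\tilde LD^2/\eps)^{1/2}\rceil=O(N)$. It gives $E_n\le\eps/2$ with $O(S)$ LO calls.

Otherwise take $n=\lceil(28\tilde L/u)^{1/2}\rceil=O(N)$. Then $E_n\le u\varrho^2/4$, and strong convexity gives $\norm{x_n-\tilde x}^2\le\varrho^2/2$. Start with $\varrho=D$, halve $\varrho^2$ after each stage, and stop after the first stage with $u\varrho^2\le2\eps$. There are $O(\log(2+uD^2/\eps))$ stages, and the last has $\varrho^2\ge\eps/u$. The LO counts grow geometrically and sum to $O(N^2uD^2/\eps)=O(S)$.

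In both cases the error in $F$ is at most $3\eps/4$. \qed

\subsection{Proof of Corollaries~\ref{cor:lip} and \ref{cor:central}}

For Corollary~\ref{cor:lip}, the standing assumption holds for small $\eps$, and $S=G^2D^2/\eps^2$. If $r<cK$, then (II) must hold.

For Corollary~\ref{cor:central}, two adjacent agents simulate a first-order call to $f$ in two rounds. The simulation has $r<cK$, so (II) holds with $S=LD^2/\eps$. \qed

\section{Complexity: Polyhedral Constraints}\label{app:poly}

\subsection{Proof of Theorem~\ref{thm:det}}

Take $\eta=0$ in Appendix~\ref{app:main}. Then every $\rho_i$ is zero, and $X$ is a simplex with $n\le S$ vertices. Choose the vectors in order. By Lemma~\ref{lem:causal}, the vectors $e_1,\dots,e_{i-1}$ determine all arguments issued at levels below $i$. Let $e_i$ be a unit vector orthogonal to these arguments and to $e_1,\dots,e_{i-1}$. It exists because $d\ge n+m(Q+1)$. The truncated run is then blind, whatever the norms of the queries. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed

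\medskip
For methods whose arguments are linear combinations of earlier oracle answers, every orthonormal system gives a blind run when $\eta=0$. The cluster instance can then be placed on a multiple of the standard simplex.

\subsection{Proof of Theorem~\ref{thm:pert}}

We combine Gaussian smoothing of the support function \cite{alst} with optimistic iterate averaging \cite{cutkosky,joulani}. Let $x^*$ minimize $f$ over $X$. Write
\[
\alpha=\frac1{2\sqrt{LC}},\qquad
|h|_X=\max_{v,v'\in X}\inner h{v-v'},\qquad
\delta_t=g_t-g_{t-1},\qquad V_t=V(x_{t-1},x_t).
\]

\emph{Gradient differences.}
The function $V(\cdot,x_t)$ is nonnegative and has gradient $-\delta_t$ at $x_{t-1}$. By (A4),
\[
0\le V_t-\gamma\inner{\delta_t}{v-v'}+C\gamma^2/2\qquad(\gamma\ge0,\ v,v'\in X).
\]
Thus $|\delta_t|_X^2\le2CV_t$. In the same way (A3) gives $\norm{\delta_t}^2\le2LV_t$. Hence
\begin{equation}\label{coco}
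\norm{\delta_t}\,|\delta_t|_X\le V_t/\alpha .
\end{equation}

\emph{The smoothed support function.}
Let $\Phi(y)=\EE\max_{x\in X}\inner{y+\xi}x$. It is convex and smooth, with $\Phi(0)=w$, $\Phi(y)\ge\inner y{x^*}$ and $\nabla\Phi(y)=\EE\,\LO(y+\xi)\in X$. Gaussian integration by parts gives
\[
h^\top\nabla^2\Phi(y)h=\EE\big[\inner h\xi\inner h{\LO(y+\xi)}\big]
\le\sqrt{2/\pi}\,\norm h\cdot\tfrac12|h|_X\le\tfrac25\norm h\,|h|_X .
\]
For the first inequality we subtracted from the second factor the midpoint of its range.

Let $z_t=\nabla\Phi(q_t)$, and note that $y_t-q_t=-a_t\delta_t$. Taylor's formula at $q_t$ with \eqref{coco}, and convexity, give
\begin{align*}
\Phi(y_t)&\le\Phi(q_t)+\inner{z_t}{y_t-q_t}+\alpha t^2V_t/5,\\
\Phi(q_t)&\le\Phi(y_{t-1})+\inner{z_t}{q_t-y_{t-1}} .
\end{align*}
Adding these and summing over $t$, we obtain
\begin{equation}\label{regret}
\sum_{t=1}^na_t\inner{g_t}{z_t-x^*}\le w+\frac\alpha5\sum_{t=1}^nt^2V_t .
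\end{equation}

\emph{Averaging.}
We have $f(x_t)-f(x^*)\le\inner{g_t}{x_t-x^*}$ and $f(x_t)-f(x_{t-1})=\inner{g_t}{x_t-x_{t-1}}-V_t$. Multiply by $a_t$ and $A_{t-1}$ respectively, add, and sum over $t$. The definition of $x_t$ gives
\[
A_n\big(f(x_n)-f(x^*)\big)\le\sum_{t=1}^na_t\inner{g_t}{s_t-x^*}-\sum_{t=1}^nA_{t-1}V_t .
\]
For $t\ge2$ we have $A_{t-1}\ge\alpha t^2/4$, and $V_1\le C/2$. With \eqref{regret},
\begin{equation}\label{noise}
A_n\big(f(x_n)-f(x^*)\big)\le w+\frac{\alpha C}{10}+\sum_{t=1}^na_t\inner{g_t}{s_t-z_t}.
\end{equation}

\emph{Sampling error.}
Condition on the iterations before $t$. The answers $s_{t,j}=\LO(q_t+\xi_{t,j})$ are independent and have mean $z_t$. Let $x_{t,j}$ be the point $x_t$ with $s_{t,j}$ replaced by $z_t$. It is independent of $s_{t,j}$, and $x_t-x_{t,j}=\gamma(s_{t,j}-z_t)$ with $\gamma=a_t/(A_tB)$. By (A4),
\begin{align*}
\EE\inner{g_t}{s_{t,j}-z_t}
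&=\EE\inner{\nabla f(x_t)-\nabla f(x_{t,j})}{s_{t,j}-z_t}\\
&=\gamma^{-1}\,\EE\big[V(x_t,x_{t,j})+V(x_{t,j},x_t)\big]\le C\gamma .
\end{align*}
So each term of the last sum in \eqref{noise} has expectation at most $Ca_t^2/(A_tB)\le2\alpha C/B$. Dividing by $A_n\ge\alpha n^2/2$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

By (A1), $w\le(D/2)\sqrt{2\ln\nu}$, so $w\sqrt{LC}/\eps\le\sqrt{KS\ln\nu}$. Also $K\le\sqrt{KS\ln\nu}$. Take $n=\lceil5(KS\ln\nu)^{1/4}\rceil$ and $B=\lceil16K/n\rceil$. Theorem~\ref{thm:pert} bounds the expected error by $\eps/2$, and Markov's inequality gives success probability at least $1/2$. The assumption $K^3\ge S\ln\nu$ gives $n=O(K)$, so the number of LO calls is $1+nB=O(K)$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

Use the path instance with $k=2\lfloor r\rfloor+2$, $d=kM$, the random vectors of Lemma~\ref{lem:blind}, and $\lambda,\eta$ as in \eqref{lambda}. Replace the Euclidean ball by the cross-polytope
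\[
Z=\{z:\norm z_1\le\sqrt M\}.
\]
Then $X$ is a polytope with at most $2dk$ vertices.

The vertices of $Z$ satisfy $\sum_i\inner{e_i}z^2=1$, so \eqref{image} still holds. Also $\sigma(y)=\sqrt M\norm y_\infty\ge\norm{y^{(i)}}$, so the event in Lemma~\ref{lem:blind} still implies \eqref{blind}. The lemmas of Appendix~\ref{app:main} use no other property of the ball.

Only the size of $X$ changes. Its points have norm at most
\[
\zeta\big(1+\rho_1\sqrt M\big)\le\zeta\big(1+3\sqrt{2k\lambda}\big)\le6\zeta\sqrt{k\lambda},
\]
so (A1) holds with $\zeta=D/(12\sqrt{k\lambda})$. Conditions \eqref{admissible} become $64k\le K$ and $144\cdot2^{12}k^3\lambda\le S$. Since $k\le4r$, both hold if $r<c'\min\{K,(S/\ln(mQS))^{1/3}\}$ with $c'$ small enough. Condition \eqref{eta} holds for some $M$ that is polynomial in $S$, $P$ and $\ln(mQ)$. By Lemmas~\ref{lem:levels}, \ref{lem:fail} and \ref{lem:blind}, the algorithm then succeeds with probability at most $1/4$ on some such instance. \qed

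\end{document}
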